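# Dvoretzky's theorem from the triangle inequality and a variance bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof that, for $0<\varepsilon\le1$ and $n\ge(18/\varepsilon)^{12k}$, every $n$-dimensional real normed space has a subspace within Banach–Mazur distance $1+\varepsilon$ of $\ell_2^k$. This contains Schechtman's estimate for the dependence on $\varepsilon$ in Dvoretzky's theorem. Klartag and Moshe recently proved such a bound, with a better exponent, from the Brunn–Minkowski inequality. We keep their averaging idea but replace volume by the mean distance to a random matrix. The triangle inequality then takes the place of Brunn–Minkowski, and the only probabilistic estimate needed is a bound on a variance.

## 1 Introduction

For $n\in\mathbb N$ and $0<\varepsilon\le1$, let $k(n,\varepsilon)$ be the largest $k$ such that every $n$-dimensional real normed space has a subspace within Banach–Mazur distance $1+\varepsilon$ of $\ell_2^k$.

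Dvoretzky [Dv] proved that $k(n,\varepsilon)\to\infty$ with $n$. Milman [Mi] showed that the growth is logarithmic, and Gordon [Go] obtained $k(n,\varepsilon)\ge c\varepsilon^2\log n$ (see also [Sc1]). Our subject is the following improvement, the First Main Theorem of [Sc2]. The second theorem of that paper, on embedding subsets of the sphere, is an independent result and is not treated here.

**Theorem 1 (Schechtman)** *For some universal $c>0$, all $n$ and all $0<\varepsilon\le1$,*
$$k(n,\varepsilon)>\frac{c\,\varepsilon}{\log^2(2/\varepsilon)}\,\log n .$$

In [Sc2, Theorem 6] the denominator is written as $\log^2(1/\varepsilon)$. That form requires $\varepsilon$ to stay away from $1$, and the two forms then agree up to the value of $c$.

Schechtman's proof combines the Dvoretzky–Rogers lemma, Gaussian concentration, the Alon–Milman theorem [AM] and a blocking argument of James. Paouris and Valettas [PV], also using [AM], removed one logarithm. The simplest earlier proof known to us is that of Klartag and Moshe [KM], who established much more.

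**Theorem 2 (Klartag–Moshe)** *For some universal $C$, if $0<\varepsilon<1/2$, $k\ge2$ and $n\ge(C/\varepsilon)^{(k+1)/2}\log(1/\varepsilon)$, then $k(n,\varepsilon)\ge k$.*

They work in the unit ball $K$ of the space of operators from $\ell_2^k$ to the given space. To each point of a net of the sphere they attach the set $L_i\subset K$ of operators which noticeably shorten that point. They observe that the Minkowski average of the $L_i$ lies in a smaller multiple of $K$. The Brunn–Minkowski inequality in dimension $nk$ then shows that the $L_i$ have too little volume to cover $K$.

In Section 2 we show that Brunn–Minkowski, the one substantial theorem in this argument, can be dispensed with. Quoting no earlier result, we prove

**Theorem 3 (Main Theorem)** *Let $0<\varepsilon\le1$, $k\ge1$ and $n\ge(18/\varepsilon)^{12k}$. For every $n$-dimensional real normed space $X$ there is a linear map $A:\mathbb R^k\to X$ with*
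$$\frac{|x|}{1+\varepsilon}\le\|Ax\|\le|x|\qquad\text{for all }x\in\mathbb R^k .$$

Here $|\cdot|$ is the Euclidean norm. Theorem 3 gives $k(n,\varepsilon)\ge c\log n/\log(2/\varepsilon)$, and hence Theorem 1. The details, and the version for sections of convex bodies, are in Corollary 1.

The sets $L_i$ and the observation about their average are taken from [KM]. The new step is to measure a set of operators by its mean distance from a matrix with independent random unit rows. Distance is convex, so it behaves well under Minkowski averages by the triangle inequality alone. The distance to a union is a minimum, which a second moment controls. The crudest variance bound suffices, because the distances vary by order $n$ as the set is dilated and fluctuate only by order $\sqrt n$.

The simplification lies in what has to be proved. The argument of [KM] is also short once Brunn–Minkowski is granted. Here that theorem is replaced by the three-line Lemmas 1 and 2 and a telescoping sum. No isoperimetric inequality, exponential tail bound, Gaussian process or John ellipsoid enters. The price is the exponent $12k$ in place of $(k+1)/2$, which affects only the constant $c$ above.

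The auxiliary ingredients are classical. Lemma 1 is Auerbach's lemma. Lemma 2 is the standard variance bound for functions with bounded differences; compare [ES], and see [MS] for the martingale method in normed spaces. Matrices with independent rows on the sphere were used in [GLPT] to embed $\ell_2^k$ in $\ell_\infty^n$.

## 2 Euclidean subspaces and the distance to a random matrix

**Lemma 1** *Every $n$-dimensional normed space has a basis $e_1,\dots,e_n$ such that*
$$\max_j|x_j|\le\Big\|\sum_j x_je_j\Big\|\le\sum_j|x_j|\qquad\text{for all scalars }x_1,\dots,x_n.$$

**Proof:** Choose unit vectors $e_1,\dots,e_n$ maximizing $|\det(e_1,\dots,e_n)|$. If $x=\sum x_je_j\neq0$, replacing $e_j$ by $x/\|x\|$ multiplies the determinant by $x_j/\|x\|$, so $|x_j|\le\|x\|$. The other bound is the triangle inequality. ∎

**Lemma 2** *Let $w_1,\dots,w_n$ be independent random points of $S^{k-1}$. If a continuous function $f(w_1,\dots,w_n)$ changes by at most $2$ when any one argument is changed, then $\operatorname{Var}f\le n$.*

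**Proof:** Let $h$ be the average of $f$ over $w_n$, so that $\operatorname{Var}f=\mathbb E(f-h)^2+\operatorname{Var}h$. For fixed $w_1,\dots,w_{n-1}$ the values of $f$ lie in an interval of length $2$, so the first term is at most $1$. The function $h$ satisfies the hypothesis with $n-1$ arguments, and we conclude by induction. ∎

We now fix $X,n,k,\varepsilon$ as in Theorem 3 and put $\eta=\varepsilon/6$. Let $\theta_1,\dots,\theta_m$ be a maximal $\eta$-separated subset of $S^{k-1}$. Every point of the sphere is within $\eta$ of some $\theta_i$. The open balls of radius $\eta/2$ about the $\theta_i$ are disjoint and lie in a ball of radius $3/2$, so $m\le(3/\eta)^k$. As in [KM], set
$$K=\{A:\ell_2^k\to X\ ;\ \|A\|\le1\},\qquad L_i=\{A\in K\ ;\ \|A\theta_i\|\le1-2\eta\},\qquad L=\bigcup_{i=1}^mL_i .$$
Our aim is to show that $L\ne K$.

Using the basis of Lemma 1, write each operator as $Ax=\sum_j\langle a_j,x\rangle e_j$, and call $a_1,\dots,a_n\in\mathbb R^k$ its rows. The lemma gives
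$$\max_j|a_j|\le\|A\|\le\sum_j|a_j| . \tag{1}$$
We measure distances between operators, and from an operator to a set, by
$$d(A,B)=\sum_{j=1}^n|a_j-b_j| .$$
Let $W$ be the random operator whose rows are independent and uniformly distributed on $S^{k-1}$, and put
$$\varphi(r)=\mathbb E\,d(W,rK),\qquad q=1-\frac\eta m .$$

**Lemma 3** *For every $r>0$,*
$$\mathbb E\,d(W,rL)\ \ge\ \varphi(qr)-\sqrt{mn}.$$

**Proof:** Put $f_i=d(W,rL_i)$. If $U$ is an orthogonal map of $\mathbb R^k$ with $U\theta_1=\theta_i$, then $A\mapsto AU$ carries $L_i$ onto $L_1$ and preserves both $d$ and the law of $W$. Hence all the $f_i$ have the same mean $\mu$.

Changing one row moves $W$ by at most $2$, so Lemma 2 gives $\operatorname{Var}f_i\le n$. Therefore
$$\mathbb E\,d(W,rL)=\mathbb E\min_if_i\ \ge\ \mu-\mathbb E\Big(\sum_i(f_i-\mu)^2\Big)^{1/2}\ \ge\ \mu-\sqrt{mn}.$$

It remains to check that $\mu\ge\varphi(qr)$. Given $W$, let $A_i$ be a point of the compact set $rL_i$ nearest to $W$, and let $\bar A=\frac1m\sum_iA_i$. For any $\theta\in S^{k-1}$, all the numbers $\|A_i\theta\|$ are at most $r$. For an index $i$ with $|\theta-\theta_i|\le\eta$ we have the better bound
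$$\|A_i\theta\|\le r(1-2\eta)+r\eta=r(1-\eta).$$
Thus $\|\bar A\theta\|\le qr$ for every $\theta$, that is, $\bar A\in qrK$. By the triangle inequality,
$$d(W,qrK)\le d(W,\bar A)\le\frac1m\sum_if_i .$$
Taking expectations of the two outer terms gives $\varphi(qr)\le\mu$. ∎

**Proof of Theorem 3:** By (1), $W$ always belongs to $nK$, while the rows of an operator in $rK$ have length at most $r$. Hence
$$\varphi(n)=0,\qquad\qquad \varphi(r)\ge n/2\quad\text{for }r\le1/2 .$$
Let $J=\lceil(m/\eta)\log(2n)\rceil$, so that $q^Jn\le1/2$. Along the sequence $n,qn,\dots,q^Jn$ the function $\varphi$ rises by at least $n/2$ in $J$ steps. So for some $r$,
$$\varphi(qr)-\varphi(r)\ \ge\ \frac n{2J}\ >\ \sqrt{mn}. \tag{2}$$
To verify the last inequality, put $M=(3/\eta)^k\ge18$. Then $m\le M$, $1/\eta\le M/3$ and $n\ge M^{12}$. Since $\log(2n)\le2n^{1/4}$,
$$2J\sqrt m\le\frac{4m^{3/2}}{\eta}\log(2n)\le\frac83M^{5/2}n^{1/4}<M^3n^{1/4}\le\sqrt n .$$

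Lemma 3 and (2) give $\mathbb E\,d(W,rL)>\mathbb E\,d(W,rK)$, so $L\ne K$. Take $A\in K\setminus L$. For $\theta\in S^{k-1}$, choose $i$ with $|\theta-\theta_i|\le\eta$. Then
$$1\ge\|A\theta\|\ge\|A\theta_i\|-\eta>1-3\eta=1-\frac\varepsilon2\ge\frac1{1+\varepsilon}.\qquad ∎$$

**Remark 1** The proof also describes an embedding. With $r$ as in (2), the event $d(W,rL)>d(W,rK)$ has positive probability. On this event, any operator of norm at most $r$ which is nearest to $W$ has distortion at most $1+\varepsilon$.

We finish by deducing both assertions of [Sc2, Theorem 6].

**Corollary 1** *Let $n\ge1$ and $0<\varepsilon\le1$. There is an integer*
$$k>\frac{\log n}{48\log(18/\varepsilon)}\ \ge\ \frac1{480}\cdot\frac{\varepsilon}{\log^2(2/\varepsilon)}\,\log n \tag{3}$$
*such that every origin-symmetric convex body $D\subset\mathbb R^n$ satisfies $B\subset D\cap F\subset(1+\varepsilon)B$ for some $k$-dimensional subspace $F$ and some centered Euclidean ball $B$ of $F$. In particular $k(n,\varepsilon)\ge k$, and Theorem 1 holds.*

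**Proof:** Put $t=\log n/(24\log(18/\varepsilon))$ and $k=\max\{1,\lfloor t\rfloor\}>t/2$. The second inequality in (3) follows from $\log(18/\varepsilon)\le5\log(2/\varepsilon)$ and $\varepsilon\le2\log(2/\varepsilon)$.

If $k=1$, any line will do. Otherwise $n\ge(18/\varepsilon)^{24k}$, and we apply Theorem 3, with $2k$ in place of $k$, to the norm whose unit ball is $D$. We get a $2k$-dimensional subspace carrying a positive definite quadratic form $Q$ with
$$(1+\varepsilon)^{-1}\sqrt{Q(x)}\le\|x\|\le\sqrt{Q(x)} .$$

We pass from this ellipsoid to a ball in the usual way (compare [Dv]). Let $v_1,\dots,v_{2k}$ be an orthonormal eigenbasis of $Q$, with eigenvalues $\lambda_1\le\dots\le\lambda_{2k}$. For $j\le k$ we have $\lambda_j\le\lambda_k\le\lambda_{k+j}$, so the span of $v_j$ and $v_{k+j}$ contains a vector $y_j$ with $|y_j|=1$ and $Q(y_j)=\lambda_k$. The vectors $y_1,\dots,y_k$ are orthogonal both for the scalar product and for $Q$. Hence $Q(x)=\lambda_k|x|^2$ on their span $F$, and we may take $B=\{x\in F\ ;\ Q(x)\le1\}$. ∎
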